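# One Point Suffices: A Short Proof that Finite VC-Dimension Does Not Imply Proper Computable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Ananthakrishnan, Ben-David, Lechner and Urner (2020) showed that a decidably representable class of finite VC-dimension may have no computable proper agnostic learner. Their proof and its later simplification both use hypotheses that encode an instance of an undecidable problem together with a certificate for it. We show that neither the certificates nor the encoding is needed: the singletons of any undecidable recursively enumerable set already form such a class. A one-line change gives the stronger form of the theorem, in which membership in the class is decidable from a list of a hypothesis's support.

**Keywords:** Computability, proper PAC learning, VC-dimension

## 1. Introduction

When learners may be arbitrary functions, every class of finite VC-dimension over $\mathbb N$ is properly PAC learnable. The main theorem of Agarwal et al. (2020, Theorem 11) says that this fails when learners must be algorithms. It fails even for a class that consists of finitely supported functions and is given by a decidable set of programs. We ask how little is needed to prove this.

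The original proof fixes a sound and complete proof system for first-order logic and numbers its proofs and formulas. It takes the sets $\{2i,2j+1\}$ for which proof $i$ establishes formula $j$, and shows that a learner would decide logical validity. The simplest proof we know of in the literature is that of Akbari and Harrison-Trainor (2024, Section 3). They take the sets $\{2e,2s+1\}$ for which program $e$ halts within $s$ steps, and note that any undecidable enumerable set would serve. In both proofs, one point of a hypothesis encodes an instance and the other encodes a certificate. The certificate is there to make the class effective.

Our observation is that the class is effective without it. If $f$ is a computable function with undecidable range, then the singletons

$$\{f(0)\},\ \{f(1)\},\ \{f(2)\},\ \dots$$

already prove the theorem. The programs "test whether $x=f(n)$" can be recognized from their text, while a proper learner would decide the range of $f$.

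The ingredients have earlier sources. Testing a learner on a one-point distribution is the idea of Agarwal et al. (2020), and we prove that step again below. Turning an enumerable family into a decidable one by writing the index into the description is the device of Craig (1953). The chain in Section 4.1 is a variant of the class $\mathcal H_{\rm init}$ of Agarwal et al. (2021), whose members are the finite stages of the halting set. Sterkenburg (2022) used a computable No-Free-Lunch theorem to show that $\mathcal H_{\rm init}$ is not even improperly learnable by an algorithm. Delle Rose et al. (2023) also build a decidable class from an injective enumeration, with a certificate point. Our contribution is the shorter proof, together with the fact that one-point hypotheses suffice.

Section 2 gives the definitions, Section 3 compares the constructions, and Section 4 contains the proofs.

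## 2. Setup

### 2.1. General background

**Computability.** Programs are strings in a fixed standard programming language. Throughout, we fix

> an injective computable function $f:\mathbb N\to\mathbb N$ whose range $K$ is undecidable.

The existence of $f$ is the only fact from computability theory that we use, and it is classical (Turing, 1936). Let $K$ be the set of $e$ such that program $e$ halts on input $e$. If $K$ were decidable, some program would halt exactly on the inputs outside $K$, which is contradictory at its own index. In particular $K$ is infinite. Run each program on its own index, all in parallel, and let $f(0),f(1),\dots$ be the indices in the order in which they are seen to halt.

**Learning.** A *hypothesis* is a function $h:\mathbb N\to\{0,1\}$, identified with its support $\{x:h(x)=1\}$. A class $\mathcal H$ of hypotheses *shatters* a finite set if it realizes all labelings of that set. Its *VC-dimension* is the supremum of the sizes of the sets it shatters. For a distribution $D$ on $\mathbb N\times\{0,1\}$, put $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. A *learner* maps finite sequences of labeled points to hypotheses.

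**Definition 1 (PAC learner)** *A learner $A$ is an* agnostic PAC learner *for $\mathcal H$ if for all $\epsilon,\delta\in(0,1)$ there is a number $m(\epsilon,\delta)$ such that, for every $m\ge m(\epsilon,\delta)$ and every $D$,*

$$\Pr_{S\sim D^m}\Big[L_D(A(S))\le \inf_{h\in\mathcal H}L_D(h)+\epsilon\Big]\ge 1-\delta .$$

*In the* realizable case *this is required only when the infimum is $0$. The learner is* proper *if all its outputs belong to $\mathcal H$.*

### 2.2. CPAC learnability

The next two notions are those of Agarwal et al. (2020).

**Definition 2 (CPAC learner)** *A* CPAC learner *is a PAC learner $A$ that is implemented by an algorithm and whose outputs can be evaluated. Thus $A(S)(x)$ is computable from $S$ and $x$.*

We place no other restriction on how outputs are represented, and $m(\epsilon,\delta)$ need not be computable. An agnostic learner halts on all samples. In the realizable case we ask it to halt only on samples consistent with a member of $\mathcal H$.

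**Definition 3 (Decidable representation)** *A class is* decidably representable (DR) *if its members are exactly the functions computed by the programs in some decidable set.*

For classes of finite sets there is a stronger condition. Call $\mathcal H$ *list-decidable* if an algorithm, given the elements of a finite set $F$, decides whether $F\in\mathcal H$. Such a class is DR, by the table look-up programs for its members. The theorem of Agarwal et al. is stated for DR classes, but their example is list-decidable, and some later papers adopt that condition. We prove both forms.

## 3. Summary of Results

Each class in the table is DR, consists of finite sets, has finite VC-dimension, and has no proper agnostic CPAC learner.

| Proof | Hypotheses | Certificate coded into the domain |
|---|---|---|
| Agarwal et al. (2020) | $\{2i,2j+1\}$, where proof $i$ proves formula $j$ | a first-order proof |
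| Akbari and Harrison-Trainor (2024) | $\{2e,2s+1\}$, where program $e$ halts within $s$ steps | a time bound |
| Theorem 4 | $\{f(n)\}$ | none |
| Theorem 6 (list-decidable form) | $\{f(0),\dots,f(n)\}$ | none |

The earlier proofs are already short, and all four end with the same test. The saving lies in the construction. There is no certificate relation to define and check, and no splitting of the domain into two kinds of points.

For completeness, Theorem 7 derives the companion result for the realizable case (Agarwal et al., 2020, Theorem 9) from the same set $K$.

## 4. Proper Learning

We begin with the main theorem.

**Theorem 4** *There is a DR class of VC-dimension $1$, consisting of finitely supported functions, that has no proper agnostic CPAC learner. In fact, $\mathcal H_{\rm point}=\{\{f(n)\}:n\in\mathbb N\}$ is such a class.*

**Proof** An infinite class of singletons has VC-dimension $1$. The hypothesis $\{f(n)\}$ is computed by the program

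> $P_n$: on input $x$, compute $f(n)$; output $1$ if the result is $x$, and $0$ otherwise.

These programs are one fixed text with the numeral $n$ filled in, so they form a decidable set. Hence the class is DR.

Suppose that $A$ is a proper agnostic CPAC learner. Let $m=m(\frac12,\frac12)$, and let $S_x$ consist of $m$ copies of $(x,1)$. We claim that

$$x\in K\iff A(S_x)(x)=1. \tag{1}$$

If $x\notin K$, no member of the class contains $x$, so properness gives $A(S_x)(x)=0$. If $x\in K$, let $D$ put all its mass on $(x,1)$. Some member of the class has error $0$, and $S_x$ is the only possible sample, so $L_D(A(S_x))\le\frac12$. This forces $A(S_x)(x)=1$. Since $m$ is a fixed number, (1) decides $K$, a contradiction. ■

**Remark 5** The text of $P_n$ contains the code of $f$ and the index $n$, rather than the value $f(n)$. This is why recognizing these programs does not require deciding $K$. Neither the VC-dimension nor the support size in Theorem 4 can be lowered: a nonempty DR class of VC-dimension $0$ consists of a single computable hypothesis, and a constant learner learns it.

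### 4.1. Hypotheses given as lists

The class $\mathcal H_{\rm point}$ is not list-decidable. To obtain the stronger form, let each hypothesis keep the earlier values of $f$, so that its size reveals its index.

**Theorem 6** *The class $\mathcal H_{\rm chain}=\{\{f(0),\dots,f(n)\}:n\in\mathbb N\}$ is list-decidable, has VC-dimension $1$, and has no proper agnostic CPAC learner.*

**Proof** Since $f$ is injective, a finite set $F$ belongs to the class exactly when it is nonempty and equals $\{f(0),\dots,f(|F|-1)\}$. This is decidable. Nested sets cannot label a pair of points both $(1,0)$ and $(0,1)$, so the VC-dimension is $1$. Finally, the proof of (1) used only that the union of the class is $K$, which holds here too. ■

### 4.2. The realizable case

For DR classes of finite VC-dimension, a proper CPAC learner always exists in the realizable case (Agarwal et al., 2020, Theorem 10). An example for that case therefore cannot be DR. We obtain one by listing $K$ in increasing order.

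**Theorem 7** *The class $\mathcal H_{\rm cut}=\{K\cap\{0,\dots,n\}:n\in\mathbb N\}$ consists of computable functions, has VC-dimension $1$, and has no proper CPAC learner even in the realizable case.*

**Proof** The members are finite, hence computable. They are nested, so the VC-dimension is $1$.

Suppose that $A$ is such a learner, and define $m$ and $S_x$ as before. Given $x$, run $f$ until it produces some $k\ge x$. The distribution concentrated on $(k,1)$ is realizable, so $A$ halts on $S_k$ and its output has error at most $\frac12$. The output therefore contains $k$. By properness it equals $K\cap\{0,\dots,n\}$ for some $n\ge k\ge x$. Thus $x\in K$ if and only if $A(S_k)(x)=1$. This decides $K$, a contradiction. ■

## 5. Conclusion and Future Work

The main theorem of Agarwal et al. (2020) comes down to two facts. A proper agnostic CPAC learner decides the union of its class. On the other hand, the union of a DR class of singletons, or of a list-decidable chain, can be undecidable.

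The one-point test says nothing about improper learners, since the constant hypothesis $1$ passes it. The improper separations of Sterkenburg (2022) and Delle Rose et al. (2023) rely on a No-Free-Lunch argument. We do not know whether they admit a proof as short as that of Theorem 4.
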